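\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{propA}{Proposition A.1}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\def\br{\mathbb{R}}
\def\cp{\mathcal{P}}
\def\cq{\mathcal{Q}}
\def\cf{\mathcal{F}}
\def\e{\mathbb{E}}
\def\vp{\varphi}
\def\ve{\varepsilon}
\def\lu{\underline{\mu}}
\def\ou{\overline{\mu}}
\def\ls{\underline{\sigma}}
\def\os{\overline{\sigma}}
\def\lv{\underline{V}}
\def\ov{\overline{V}}
\def\psym{\mathcal{P}^n_{\mathrm{sym}}}
\def\pmix{\mathcal{P}^n_{\mathrm{mix}}}
\def\KL{\operatorname{KL}}

\begin{document}

\title{Functional central limit theorem with mean-uncertainty under symmetric independence}
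\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
In this paper, we ask whether the $G$-Brownian limit in the functional central limit theorem of Guo and Li survives when Peng's sequential independence is replaced by a symmetric one. The summands are centered by their conditional means given the past. Their laws range over a convex and weakly compact set on $\br$ with uniformly integrable second moments and distinct upper and lower variances. If the sample mean attains the Cram\'er--Rao bound, possibly in the limit, at both extreme variances, we show that mixtures of product measures already generate the full $G$-Brownian motion, with no feedback from the observations. Under a moment bound on log-likelihood ratios, which cannot be omitted, this efficiency condition is also necessary, even for the $G$-normal limit over the largest permutation-invariant submodel. Without mean-uncertainty the $G$-normal limit is always lost. We also identify the limit whenever there is a sufficient statistic which is complete for a countable subfamily. As an application, random schedules drawn in advance give the same limit as randomized adaptive strategies in a two-armed bandit if and only if both rewards take values in a common two-point set.

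\section{Introduction}

Classical independence does not refer to an ordering: a product measure remains a product measure when its coordinates are permuted. Independence under sublinear expectation does. Given a convex and weakly compact set $\cp_0$ of laws on $\br$, Guo and Li \cite{GL} represent an independent and identically distributed (i.i.d.) sequence in the sense of Peng \cite{Peng} by the set $\cp^n$ of all laws $P$ on $\br^n$ such that
$$P(X_i\in\cdot\mid X_1,\dots,X_{i-1})\in\cp_0,\qquad 1\le i\le n.$$
Past observations may thus steer the law of the next one. The asymmetry is hard to remove. Hu and Li \cite{HL} proved that two random variables with distributional uncertainty are independent of each other in Peng's sense only if both are maximally distributed.

Peng \cite{Peng} established the central limit theorem (CLT) for such sequences in the zero-mean case. Guo and Li \cite{GL} (see also Li \cite{Li}) allowed the mean to be uncertain. If the second moments are uniformly integrable, they obtain
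\begin{equation}\label{intro}
\lim_{n\to\infty}\sup_{P\in\cp^n}E_P\left[\vp\left(\frac{\sum_{i=1}^n(X_i-E_P[X_i|\cf_{i-1}])}{\sqrt n}\right)\right]=\e_G[\vp(\xi)],\qquad \vp\in C_{b.Lip}(\br).
\end{equation}
Here $\xi\sim\mathcal N(0,[\lv,\ov])$ is $G$-normal, and $\lv,\ov$ are the lower and upper variances of $\cp_0$. They also prove the functional version, whose limit is $G$-Brownian motion. As in Dolinsky et al. \cite{DNS}, the measures used to attain the limit switch the variance in response to the observed path. The CLTs with mean-uncertainty of Chen and Epstein \cite{CE} and Fang et al. \cite{FPSS}, and the bandit CLT of Chen et al. \cite{CEZ}, are sequential as well.

There are two standard symmetric models, both familiar in imprecise probability (see Walley \cite{Walley}, de Cooman et al. \cite{CMZ}). The smaller one, $\pmix$, consists of the mixtures of product measures with factors in $\cp_0$. The larger one, $\psym$, requires the law of each $X_i$ given \emph{all} the other variables to lie in $\cp_0$. Laws of large numbers covering these models are due to de Cooman and Miranda \cite{CM}. At the level of fluctuations, symmetric models have led to Gaussian mixtures. Li et al. \cite{LKY} associate a symmetric independence with the semi-$G$-normal distribution $\vp\mapsto\max_\sigma E[\vp(\sigma Z)]$, $Z\sim N(0,1)$, and trace the skewness of the $G$-normal distribution to sequential independence. For random fields centered given all other sites, Comets and Jan\v{z}ura \cite{CJ} and Deb \cite{Deb} obtain Gaussian and mixed Gaussian limits.

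This raises the question whether the $G$-normal limit in (\ref{intro}) needs the ordering of the model. We show that the answer is governed by statistical efficiency. For $Q\in\cp_0$ we split the variance as $a(Q)+b(Q)$, where $a(Q)$ is the Cram\'er--Rao bound for estimating the mean within $\cp_0$. Condition (E) says that $b$ vanishes, possibly in the limit, at both $\lv$ and $\ov$. Assuming uniformly integrable second moments and $\lv<\ov$, we prove the following.
\begin{itemize}
\item Under (E), the functional CLT of \cite{GL} holds over $\pmix$ with the same $G$-Brownian limit (Theorem \ref{lower}). This covers Gaussian models with an arbitrarily short, nondegenerate interval of means.
\item Under a moment bound (I) on log-likelihood ratios, (E) is necessary, even for (\ref{intro}) over the larger set $\psym$ (Theorem \ref{main}). If the mean is certain, (\ref{intro}) always fails over $\psym$.
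\item If there is a sufficient statistic which is complete for a countable subfamily, the limit exists and is the same over $\pmix$ and $\psym$ (Theorem \ref{exact}). Its volatility can react to the Rao--Blackwellized part of the noise and is blind to the rest.
\end{itemize}
When neither (E) nor this completeness holds, we have a lower bound but do not determine the exact limit.

The first result is possible because the centering in (\ref{intro}) depends on $P$, so that a mixture can do more than its components. We let the mean follow a tiny hidden random walk, drawn before any observation is made. The sum of the efficient parts of the innovations then reproduces this walk, as in the steady-state Kalman filter (see Muth \cite{Muth}, Kalman and Bucy \cite{KB}). A variance chosen in advance as a function of the walk therefore acts as feedback. We prove this with the van Trees inequality (see Gill and Levit \cite{GiL}). For the converse, an entropy estimate shows that under symmetric independence the inefficient part of the noise is asymptotically uncorrelated with the quadratic variation.

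The paper is arranged as follows. Section 2 introduces the symmetric models and the decomposition of the variance. Section 3 proves the functional CLT for mixtures of product measures. Section 4 contains the converse and the limit for models with a complete sufficient statistic. Section 5 treats bandit problems and gives examples, including one showing that (I) cannot be dropped. The classical martingale limit theory that we use is collected in the Appendix.

\section{Symmetric models on canonical space}

\subsection{Independent sequences without order}

Throughout, $\cp_0$ is a non-empty, convex and weakly compact set of probability measures on $\br$, $X$ is the identity map of $\br$, and
\begin{equation}\label{ui}
\lim_{\lambda\to\infty}\sup_{Q\in\cp_0}E_Q[(X^2-\lambda)^+]=0.
\end{equation}
The mean $m(Q)$ and the variance $V(Q)$ are then continuous on $\cp_0$. We denote their ranges by $[\lu,\ou]$ and $\Theta=[\lv,\ov]$.

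Let $X_1,\dots,X_n$ be the coordinates on $\br^n$. Put $\cf_i=\sigma(X_j,\,j\le i)$ and $\cf_{-i}=\sigma(X_j,\,j\ne i)$.

\begin{definition}
Let $P$ be a probability measure on $\br^n$.
\begin{itemize}
\item[(i)] $P\in\cp^n$ if $P(X_i\in\cdot\mid\cf_{i-1})\in\cp_0$ a.s. for every $i$.
\item[(ii)] $P\in\psym$ if $P(X_i\in\cdot\mid\cf_{-i})\in\cp_0$ a.s. for every $i$.
\item[(iii)] $P\in\pmix$ if $P=\int Q_1\otimes\dots\otimes Q_n\,d\pi$ for a Borel probability measure $\pi$ on $\cp_0\times\dots\times\cp_0$.
\end{itemize}
\end{definition}

Every mixture of elements of $\cp_0$ belongs to $\cp_0$. Hence, if the conditional law of $X_i$ given some $\sigma$-field lies in $\cp_0$, so does its conditional law given a smaller $\sigma$-field. It follows that
$$\pmix\subset\psym\subset\cp^n.$$
The first two sets are permutation-invariant. Since any coordinate can be put last, $\psym$ is the largest permutation-invariant subset of $\cp^n$.

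For $P\in\cp^n$ we write, suppressing the dependence on $P$,
$$\kappa_i=P(X_i\in\cdot\mid\cf_{i-1}),\qquad m_i=m(\kappa_i),\qquad v_i=V(\kappa_i),\qquad \xi_i=X_i-m_i.$$
Let $S^n$ and $U^n$ be the piecewise linear processes on $[0,1]$ with
$$S^n_{i/n}=\frac1{\sqrt n}\sum_{j\le i}\xi_j,\qquad U^n_{i/n}=\frac1n\sum_{j\le i}v_j.$$

\subsection{Efficient and residual variances}

\begin{definition}
For $Q\in\cp_0$, let $T_Q$ be the closed linear span in $L^2(Q)$ of the densities $dR/dQ$, where $R\in\cp_0$ and $R\le cQ$ for some constant $c$. The \emph{residual} and \emph{efficient variances} of $Q$ are
$$b(Q)=\inf_{f\in T_Q}E_Q[(X-f)^2],\qquad a(Q)=V(Q)-b(Q).$$
We denote by $K$ the closed convex hull of $\{(a(Q),b(Q)):Q\in\cp_0\}$.
\end{definition}

As $1\in T_Q$, we have
\begin{equation}\label{cr}
a(Q)=\sup\left\{(E_Q[Xs])^2:\ s\in T_Q,\ E_Q[s]=0,\ E_Q[s^2]\le1\right\}.
\end{equation}
This is the Cram\'er--Rao bound for the mean, taken over the mixture directions at $Q$ (see van der Vaart \cite[Chapter 25]{vdV}). Thus $b(Q)=0$ means that the sample mean is efficient at $Q$. Our efficiency condition is
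\begin{equation}\tag{E}
\inf_{Q\in\cp_0}\big\{b(Q)+|V(Q)-v|\big\}=0\qquad\text{for both } v=\lv\text{ and }v=\ov.
\end{equation}
It implies that $\Theta\times\{0\}\subset K$.

\begin{remark}\label{certain}
If $\lu=\ou$, then $X-\ou$ is orthogonal to $T_Q$, so $b(Q)=V(Q)$ for every $Q$. Hence (E) fails unless $\ov=0$.
\end{remark}

We shall need directions in which one can move both ways inside $\cp_0$. An \emph{action} is a pair $\alpha=(Q,s)$, where $Q\in\cp_0$ and $s$ is a bounded Borel function with
$$E_Q[s]=0,\qquad E_Q[s^2]\in\{0,1\},\qquad (1+\theta s)Q\in\cp_0\ \text{ for all small }|\theta|.$$
Put $\rho_\alpha=E_Q[Xs]$ and $\beta_\alpha=(V(Q)-\rho_\alpha^2)^{1/2}$. Let $K_0$ be the set of all pairs $(\rho_\alpha^2,\beta_\alpha^2)$.

\begin{proposition}\label{actions}
The closed convex hull of $K_0$ contains $K$.
\end{proposition}

\begin{proof}
We show that each $(a(Q),b(Q))$ lies in the closure of $K_0$. If $a(Q)=0$, take the action $(Q,0)$. Otherwise, by (\ref{cr}), there is
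$$s=\sum_{l=1}^Lc_l\left(\frac{dR_l}{dQ}-1\right),\qquad R_l\in\cp_0,\quad R_l\le cQ,$$
with $E_Q[s^2]=1$ and $(E_Q[Xs])^2$ as close to $a(Q)$ as we wish. For $0<\lambda<1$ put $Q_\lambda=(1-\lambda)Q+\frac\lambda L\sum_lR_l$. Then $Q_\lambda=f_\lambda Q$, where $f_\lambda\ge1-\lambda$ and $f_\lambda\to1$ uniformly as $\lambda\to0$. The measure
$$(1+\theta s/f_\lambda)Q_\lambda=Q_\lambda+\theta\sum_lc_l(R_l-Q)$$
is a convex combination of $Q,R_1,\dots,R_L$ for small $|\theta|$. So $Q_\lambda$ and the normalization of $s/f_\lambda$ in $L^2(Q_\lambda)$ form an action. As $\lambda\to0$, its $\rho$ tends to $E_Q[Xs]$, and $V(Q_\lambda)\to V(Q)$.
\end{proof}

\section{Functional central limit theorem for mixtures of product measures}

\subsection{Representation of the limit}

Let $\Omega_0$ be the space of continuous paths on $[0,1]$ starting at $0$, with the supremum norm and the canonical process $B$. Let $C_{lin}(\Omega_0)$ be the set of continuous $\vp$ with $|\vp(\omega)|\le C(1+\|\omega\|_\infty)$ for some $C$. For a set $\cq$ of laws we write $\e^{\cq}[\vp]=\sup_{P\in\cq}E_P[\vp]$.

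Let $\cp_\Theta$ be the set of laws under which $B$ is a martingale and $\langle B\rangle$ is absolutely continuous with density in $\Theta$. Then $\e^{\cp_\Theta}$ is the $G$-expectation, $B$ is a $G$-Brownian motion, and $\e^{\cp_\Theta}[\vp(B_1)]=\e_G[\vp(\xi)]$ (see \cite{DHP,DNS}). By Proposition A.1, every limit law of $S^n$ under measures $P_n\in\cp^n$ lies in $\cp_\Theta$, and
\begin{equation}\label{upper}
\limsup_{n\to\infty}\sup_{P\in\cp^n}E_P[\vp(S^n)]\le\e^{\cp_\Theta}[\vp],\qquad\vp\in C_{lin}(\Omega_0).
\end{equation}
Theorem 3.1 of \cite{GL} states that the limit in (\ref{upper}) exists and equals the right-hand side.

For a compact convex set $F\subset[0,\infty)^2$, let $\cq_F$ be the set of laws of the processes
\begin{equation}\label{Y}
Y_t=\int_0^t\sqrt{a_r}\,dW_r+\int_0^t\sqrt{b_r}\,dW'_r.
\end{equation}
Here $W$ is a Brownian motion for some filtration $(\mathcal G_t)$, the control $(a,b)$ is $(\mathcal G_t)$-progressive with values in $F$, and $W'$ is a Brownian motion \emph{independent of $\mathcal G_1$}. The control can react to $W$ but not to $W'$. Since $a+b\in\Theta$ on $K$, we have $\cq_K\subset\cp_\Theta$. The representation of continuous martingales as Brownian integrals gives $\cq_{\Theta\times\{0\}}=\cp_\Theta$. Therefore
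\begin{equation}\label{equal}
\cq_K=\cp_\Theta\quad\text{under (E)}.
\end{equation}

\begin{remark}\label{cyl}
By Proposition A.1, the laws of $S^n$ for $n\ge1$ and $P\in\cp^n$, together with $\cp_\Theta$, form a tight family on which $\|\omega\|_\infty^2$ has bounded expectation. Call a bounded Lipschitz function of $(\omega_{1/q},\omega_{2/q},\dots,\omega_1)$, $q\in\mathbb N$, a \emph{cylinder function}. By truncation and the Stone--Weierstrass theorem on a large compact set, each $\vp\in C_{lin}(\Omega_0)$ can be approximated by cylinder functions in $L^1$, uniformly over this family. It therefore suffices to prove our limit theorems for cylinder functions.
\end{remark}

\subsection{Prescribing the innovations through a hidden mean}

In the next proposition, $Z$ is determined before any observation is drawn. Nevertheless, it accounts in the limit for the whole component of the innovation sum in the direction $s$.

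\begin{proposition}\label{block}
Let $\alpha=(Q,s)$ be an action. For large $\ell$, put $\ve=\ell^{-3/4}$ and $\delta=\ell^{-1/8}$. Let $\eta=(\eta_1,\dots,\eta_\ell)$ be a standard normal vector and
$$\Gamma_i=\ve\sum_{k\le i}\eta_k,\qquad\theta_i=(-\delta)\vee(\Gamma_i\wedge\delta),\qquad Z=\frac1{\sqrt\ell}\sum_{k\le\ell}\eta_k.$$
Given $\eta$, let $X_1,\dots,X_\ell$ be independent with laws $(1+\theta_is)Q$. Then, as $\ell\to\infty$,
$$\left(Z,\ \frac1{\sqrt\ell}\sum_{i\le\ell}\big(X_i-E[X_i|\cf_{i-1}]\big)\right)\Rightarrow(Z,\ \rho_\alpha Z+\beta_\alpha Z'),$$
where $Z'$ is standard normal and independent of $Z$.
\end{proposition}

\begin{proof}
If $E_Q[s^2]=0$, this is the classical CLT. Let $E_Q[s^2]=1$, and put
$$\hat\theta_i=E[\theta_i|\cf_{i-1}],\qquad M=\frac1{\sqrt\ell}\sum_{i\le\ell}\big(s(X_i)-\hat\theta_i\big).$$
The conditional law of $X_i$ given $\cf_{i-1}$ is $(1+\hat\theta_is)Q$, and its density tends to $1$ uniformly. Hence the vectors $(s(X_i)-\hat\theta_i,\,X_i-E[X_i|\cf_{i-1}])$ are martingale differences satisfying Lindeberg's condition. Their conditional covariance matrices converge uniformly to the covariance matrix of $(s,X)$ under $Q$. The martingale CLT \cite[Corollary 3.1]{HH} gives the assertion with $M$ in place of $Z$ on the left. Moreover, $E[M^2]\to1=E[Z^2]$. It remains to prove
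\begin{equation}\label{corr}
\liminf_{\ell\to\infty}E[MZ]\ge1,
\end{equation}
which implies $E[(M-Z)^2]\to0$.

We have $E[s(X_i)|\eta,\cf_{i-1}]=\theta_i$, and $(\eta_k)_{k>i}$ is independent of $(\theta_i,\hat\theta_i)$. Also $P(|\Gamma_i|\ge\delta)\le2\exp(-\ell^{1/4}/2)$, so $E|\Gamma_i-\theta_i|=o(\ve)$ uniformly in $i$. Consequently,
\begin{equation}\label{mz}
E[MZ]=\frac1{\ell\ve}\sum_{i\le\ell}E[(\theta_i-\hat\theta_i)\Gamma_i]=\frac1{\ell\ve}\sum_{i\le\ell}E[(\theta_i-\hat\theta_i)^2]+o(1).
\end{equation}

We bound the prediction error from below by the van Trees argument. Fix $i$, and for $k\le i$ put
$$w_k=(1-\ve)^{i-k},\qquad g_k=\ve(w_1+\dots+w_k)=(1-\ve)^{i-k}-(1-\ve)^i.$$
The vector $(\eta_1,\dots,\eta_i,X_1,\dots,X_{i-1})$ has density
$$p=(2\pi)^{-i/2}\prod_{k\le i}e^{-\eta_k^2/2}\prod_{k<i}(1+\theta_ks(x_k))$$
with respect to $d\eta\otimes Q^{\otimes(i-1)}$. Its derivative in $\eta$ in the direction $w$ is $-\Lambda p$, where
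$$\Lambda=\sum_{k\le i}w_k\eta_k-\sum_{k<i}g_kI_{\{|\Gamma_k|<\delta\}}\frac{s(X_k)}{1+\theta_ks(X_k)}.$$
Since $\hat\theta_i$ is a function of the observations alone, integration by parts gives
$$E[(\theta_i-\hat\theta_i)\Lambda]=g_iP(|\Gamma_i|<\delta).$$
Given $\eta$, the fractions in $\Lambda$ are independent and centered, with second moments at most $(1-\delta\|s\|_\infty)^{-1}$. As $0\le g_k\le w_k$, we get
$$E[\Lambda^2]\le(2+o(1))\sum_{k\le i}w_k^2\le\frac{2+o(1)}{\ve(2-\ve)}.$$
The Cauchy--Schwarz inequality now yields, uniformly in $i$,
$$E[(\theta_i-\hat\theta_i)^2]\ge(1-o(1))\,\ve\,\big(1-(1-\ve)^i\big)^2.$$
The average of $(1-(1-\ve)^i)^2$ over $i\le\ell$ is at least $1-2/(\ell\ve)$, which tends to $1$. Together with (\ref{mz}), this proves (\ref{corr}).
\end{proof}

\subsection{Functional central limit theorem without feedback}

\begin{theorem}\label{lower}
Under (\ref{ui}), for each $\vp\in C_{lin}(\Omega_0)$,
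\begin{equation}\label{lowerbound}
\liminf_{n\to\infty}\sup_{P\in\pmix}E_P[\vp(S^n)]\ge\e^{\cq_K}[\vp].
\end{equation}
If (E) also holds, then
\begin{equation}\label{fclt}
\lim_{n\to\infty}\sup_{P\in\pmix}E_P[\vp(S^n)]=\lim_{n\to\infty}\sup_{P\in\psym}E_P[\vp(S^n)]=\e^{\cp_\Theta}[\vp].
\end{equation}
\end{theorem}

\begin{proof}
The second statement follows from the first, (\ref{upper}) and (\ref{equal}). If $\cp_0$ is a singleton, the first is Donsker's theorem, so we exclude this case. Fix a cylinder function $\vp$ with grid $1/q$, a process $Y$ as in (\ref{Y}) with control in $K$, and $\gamma>0$.

\emph{Step 1. Discretization of the control.} Let $q'$ be a multiple of $q$. On each interval of the grid $1/q'$, replace $(a,b)$ by its average over the preceding interval, using a fixed point of $K$ on the first one. Then round this value to the nearest point of a finite set $F_0$, each element of which is an average of $p$ points of $K_0$, with repetitions allowed. By Proposition \ref{actions}, we can choose $q',p,F_0$ so that the new control is arbitrarily close to the old one in $L^1(dt\otimes dP)$. By It\^o's isometry, we may assume that $E[\vp(Y)]$ changes by less than $\gamma$.

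After $W'$ is integrated out, the payoff is a bounded function of the $q'$ values of the control and the $q'$ increments of $\int\sqrt a\,dW$. Given the past, such an increment has law $N(0,a/q')$. By backward induction, an optimal $F_0$-valued control is a Borel function of the earlier increments, and we replace our control by it. Finally, split each interval into $p$ equal parts and use the corresponding $p$ points of $K_0$ one after another. This does not change the law of $Y$ on the grid $1/q'$.

Put $k=pq'$, and write $\vp$ as a bounded Lipschitz function $\psi$ of the $k$ increments on the grid $1/k$. We have found a finite set $\mathcal A$ of actions and $\mathcal A$-valued Borel rules $\alpha_j=\alpha_j(Z_1,\dots,Z_{j-1})$ such that
\begin{equation}\label{target}
E[\psi(\Delta_1,\dots,\Delta_k)]\ge E[\vp(Y)]-\gamma,\qquad\Delta_j=\frac{\rho_{\alpha_j}Z_j+\beta_{\alpha_j}Z_j'}{\sqrt k},
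\end{equation}
where the $Z_j,Z'_j$ are independent standard normal variables.

\emph{Step 2. Construction of the mixture.} Choose distinct laws $R_\alpha$, $\alpha\in\mathcal A$, on a segment in $\cp_0$. Divide $\{1,\dots,n\}$ into $k$ blocks with endpoints $[jn/k]$. Call the first $\lceil\sqrt n\rceil$ indices of a block its \emph{header} and the others its \emph{body}. Let $\ell_j$ be the length of the $j$-th body.

Draw independent standard normal vectors $\eta^j\in\br^{\ell_j}$. Define $\theta^j$ and $Z_j$ from $\eta^j$ as in Proposition \ref{block}, and put $\alpha_j=\alpha_j(Z_1,\dots,Z_{j-1})$. Given all of this, let $X_1,\dots,X_n$ be independent. In the $j$-th header their law is $R_{\alpha_j}$. In the $j$-th body their laws are those of Proposition \ref{block}, with the action $\alpha_j$ and the path $\theta^j$. For large $n$, the law $P_n$ of $(X_1,\dots,X_n)$ belongs to $\pmix$.

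\emph{Step 3. The conditional means.} For $i$ in the $j$-th body and $\alpha\in\mathcal A$, let $m_i^\alpha$ be the conditional mean of $X_i$ in the model of Proposition \ref{block} with action $\alpha$. We regard it as an everywhere defined function of the earlier observations in that body, with values in $[\lu,\ou]$. Given $\alpha_j$, the $j$-th body is independent of all observations preceding it. Hence
$$m_i=E[m_i^{\alpha_j}|\cf_{i-1}].$$
There is a Borel set to which the laws $R_\alpha$ give distinct probabilities. By Hoeffding's inequality, its empirical frequency in the $j$-th header yields an estimator $\hat\alpha_j$ with $P(\hat\alpha_j\ne\alpha_j)\le2e^{-c\sqrt n}$ for some $c>0$. Since $m_i^{\hat\alpha_j}$ is $\cf_{i-1}$-measurable,
$$E|m_i-m_i^{\alpha_j}|\le2E|m_i^{\hat\alpha_j}-m_i^{\alpha_j}|\le4(\ou-\lu)e^{-c\sqrt n}.$$
The sum of the $\xi_i$ over a header has variance $O(\sqrt n)$. Therefore, in probability,
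$$S^n_{j/k}-S^n_{(j-1)/k}-\frac{D_j^n}{\sqrt k}\to0,\qquad\text{where}\quad D^n_j=\frac1{\sqrt{\ell_j}}\sum_{i\in\text{body }j}(X_i-m_i^{\alpha_j}).$$

\emph{Step 4. Passage to the limit.} Fix $\mathbf a\in\mathcal A^k$. The event $\{(\alpha_1,\dots,\alpha_k)=\mathbf a\}$ is of the form $\{(Z_1,\dots,Z_k)\in A_{\mathbf a}\}$ for a Borel set $A_{\mathbf a}$. On this event, $(Z_j,D_j^n)_{j\le k}$ has the same law as in the model with the deterministic actions $\mathbf a$. In that model the blocks are independent, and Proposition \ref{block} applies to each of them. The law of $(Z_1,\dots,Z_k)$ does not depend on $n$, so the indicator of $A_{\mathbf a}$ can be approximated in $L^1$ by bounded continuous functions, uniformly in $n$. Summing over $\mathbf a$, we obtain
$$\lim_{n\to\infty}E_{P_n}[\vp(S^n)]=E[\psi(\Delta_1,\dots,\Delta_k)].$$
Now (\ref{lowerbound}) follows from (\ref{target}) and Remark \ref{cyl}.
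\end{proof}

\section{Functional central limit theorem under symmetric independence}

\subsection{Residual noise and conditional variances}

For the converse we use the following information bound: there is a probability measure $\nu$ on $\br$ such that $Q\ll\nu$ for all $Q\in\cp_0$ and
\begin{equation}\tag{I}
\sup_{Q\in\cp_0}E_Q\left[\left(\log^+\frac{dQ}{d\nu}\right)^2\right]<\infty.
\end{equation}
It holds whenever the densities have an integrable envelope, in particular for the convex hull of finitely many laws.

\begin{proposition}\label{resid}
Assume (I) or $\lu=\ou$. There is a constant $C$, depending only on $\cp_0$, with the following property. For every $n$ and $P\in\psym$ there are $(\cf_i)$-martingale differences $r_1,\dots,r_n$ such that
\begin{equation}\label{r1}
b_i:=E_P[r_i^2|\cf_{i-1}]=E_P[r_i\xi_i|\cf_{i-1}],\qquad b(\kappa_i)\le b_i\le v_i\quad\text{a.s.},
\end{equation}
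and
\begin{equation}\label{r2}
\sum_{j=1}^n\big|E_P[r_iv_j]\big|\le C,\qquad1\le i\le n.
\end{equation}
\end{proposition}

\begin{proof}
Fix $i$ and write $E=E_P$. Let $\mathcal H_i$ be the closure in $L^2(P)$ of
$$\{E[g|\cf_i]:\ g\text{ is bounded and }\cf_{-i}\text{-measurable}\}.$$
Define $r_i$ as $X_i$ minus its orthogonal projection on $\mathcal H_i$. Then $r_i$ is $\cf_i$-measurable and
\begin{equation}\label{two}
E[r_i|\cf_{-i}]=0.
\end{equation}
The space $\mathcal H_i$ is stable under multiplication by bounded $\cf_{i-1}$-measurable variables. So $E[r_if|\cf_{i-1}]=0$ for all $f\in\mathcal H_i$. This gives the equality in (\ref{r1}), and the Cauchy--Schwarz inequality gives $b_i\le v_i$.

Let $L_i=P(X_i\in\cdot\mid\cf_{-i})$. For an $\cf_{-i}$-measurable $g$ with $0\le g\le1$, write $E[g|\cf_i]=f(X_{<i},X_i)$, where $X_{<i}=(X_1,\dots,X_{i-1})$ and $0\le f\le1$. For each Borel set $A$,
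$$\int_Af(X_{<i},x)\,\kappa_i(dx)=E[gI_A(X_i)|\cf_{i-1}]=E[gL_i(A)|\cf_{i-1}].$$
Since $L_i\in\cp_0$, the measure $f(X_{<i},\cdot)\kappa_i$ is a.s. a non-negative multiple of an element of $\cp_0$. Hence $f(X_{<i},\cdot)\in T_{\kappa_i}$ a.s. By linearity, for every bounded $\cf_{-i}$-measurable $g$,
$$E\big[(X_i-E[g|\cf_i])^2\big|\cf_{i-1}\big]\ge b(\kappa_i)\quad\text{a.s.}$$
Approximating the projection and passing to an a.s. convergent subsequence, we get $b_i\ge b(\kappa_i)$.

We turn to (\ref{r2}). The terms with $j\le i$ vanish by (\ref{two}). For $j>i$, let $\kappa_j'\in\cp_0$ be the conditional law of $X_j$ given $(X_l)_{l<j,\,l\ne i}$, and put $m'_j=m(\kappa_j')$. By (\ref{two}),
$$E[r_iX_j^2]=0,\qquad E[r_i(m_j')^2]=0,\qquad E[r_im_j'm_j]=E[r_im_j'X_j]=0.$$
Here $r_iX_j^2$ is integrable because $E[X_j^2|\cf_{j-1}]\le c_2:=\sup_{Q\in\cp_0}E_Q[X^2]$. As $v_j=E[X_j^2|\cf_{j-1}]-m_j^2$, we obtain
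\begin{equation}\label{square}
E[r_iv_j]=-E\big[r_i(m_j-m_j')^2\big].
\end{equation}
If $\lu=\ou$, this is zero and we are done.

Assume (I), and let $\KL$ denote relative entropy. If $Q,Q'\in\cp_0$ have $\nu$-densities $f,f'$, then
$$(m(Q)-m(Q'))^2\le\int x^2\big(\sqrt f+\sqrt{f'}\big)^2d\nu\int\big(\sqrt f-\sqrt{f'}\big)^2d\nu\le4c_2\KL(Q\|Q').$$
We have $P\ll\nu^{\otimes n}$. Denote the conditional densities by $p(\cdot|\cdot)$. By Bayes' formula,
$$J:=\frac{p(X_{>i}|X_{\le i})}{p(X_{>i}|X_{<i})}=\frac{p(X_i|X_{<i},X_{>i})}{p(X_i|X_{<i})}.$$
The conditional laws of $X_{>i}$ given $\cf_i$ and given $\cf_{i-1}$ have the successive kernels $\kappa_j$ and $\kappa'_j$, respectively. The chain rule for relative entropy therefore gives
\begin{equation}\label{chain}
\sum_{j>i}E[(m_j-m_j')^2|\cf_i]\le4c_2\sum_{j>i}E[\KL(\kappa_j\|\kappa_j')|\cf_i]=4c_2E[\log J|\cf_i].
\end{equation}
Now $\log^+J\le\log^+p(X_i|X_{<i},X_{>i})+\log^-p(X_i|X_{<i})$. The second moment of the first term is bounded by (I), since $L_i\in\cp_0$. That of the second term is at most $\sup_{0<x\le1}x(\log x)^2\le1$. Finally $E[r_i^2]\le\ov$, so (\ref{square}) and (\ref{chain}) yield
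$$\sum_{j>i}|E[r_iv_j]|\le4c_2E[|r_i|\log^+J]\le C.\qedhere$$
\end{proof}

\subsection{Necessary and sufficient condition for the $G$-normal limit}

In this subsection $\lv<\ov$. Put $\ls=\sqrt{\lv}$ and $\os=\sqrt{\ov}$, and let $\sigma(y)=\os$ for $y<0$ and $\sigma(y)=\ls$ for $y\ge0$. For $t>0$ define
$$u(t,y)=\begin{cases}\dfrac{2\os}{\os+\ls}\,\Phi\Big(\dfrac{y}{\os\sqrt t}\Big),&y\le0,\\[3mm]1-\dfrac{2\ls}{\os+\ls}\,\Phi\Big(-\dfrac{y}{\ls\sqrt t}\Big),&y>0,\end{cases}$$
where $\Phi$ is the standard normal distribution function, and the second line equals $1$ if $\ls=0$. This is the explicit solution of the $G$-heat equation in Peng et al. \cite{PYY}. The associated diffusion is the oscillating Brownian motion of Keilson and Wellner \cite{KW}. We use the single bounded Lipschitz test function
$$\vp_*(x)=u(1,x-1).$$

\begin{proposition}\label{opt}
Let $P^*\in\cp_\Theta$ maximize $E_P[\vp_*(B_1)]$, and put $Y=B-1$. Then, under $P^*$,
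\begin{equation}\label{rep}
d\langle B\rangle_t=\sigma(Y_t)^2dt,\qquad\langle B\rangle_1=c-\int_0^1h(t,Y_t)\,dB_t.
\end{equation}
Here $c$ is a constant, and $h$ is bounded and continuous on $[0,1]\times\br$ and strictly positive for $t<1$. If $\lv>0$, then $Y$ spends a positive expected time in $(0,\infty)$.
\end{proposition}

\begin{proof}
Write $d\langle B\rangle_t=v_tdt$. First let $\lv>0$. Then $u\in C^{1,2}$, $\partial_tu=\frac12\sigma(y)^2u_{yy}$, and $u_{yy}$ has the sign of $-y$. For $P\in\cp_\Theta$, It\^o's formula gives
$$E_P[\vp_*(B_1)]=u(2,-1)+\frac12E_P\int_0^1\big(v_t-\sigma(Y_t)^2\big)u_{yy}(2-t,Y_t)\,dt.$$
The integrand is non-positive. It vanishes for a weak solution of $dY=\sigma(Y)dW$, which exists by a time change. By the occupation time formula, $\{t:Y_t=0\}$ is a.s. Lebesgue-null. Hence $v_t=\sigma(Y_t)^2$ a.e. under $P^*$.

Now let $\lv=0$, and let $T$ be the first time that $Y$ hits $0$. The smooth function $\tilde u(t,y)=2\Phi(y/(\os\sqrt t))$ agrees with $u$ for $y\le0$, and
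$$\vp_*(B_1)\le\tilde u(2-T\wedge1,Y_{T\wedge1}),$$
with equality if and only if $T>1$ or $Y_1\ge0$. By It\^o's formula up to $T\wedge1$, the expectation of the right-hand side is at most $u(2,-1)$, with equality if and only if $v_t=\ov$ a.e. before $T\wedge1$. Brownian motion with variance $\ov$, stopped at $T$, gives equality in both places. Hence so does $P^*$. In particular $Y_1-Y_{T\wedge1}\ge0$ under $P^*$. This variable has mean zero, so $Y$ is constant after $T$. Thus $v_t=\sigma(Y_t)^2$ again, and $Y\le0$. In this case we replace $u$ by $\tilde u$ for the rest of the proof, noting that $\partial_t\tilde u(t,0)=0$.

In both cases, It\^o's formula under $P^*$ gives, for $t<s\le1$,
$$u(s-t,Y_t)=u(s,-1)+\int_0^tu_y(s-r,Y_r)\,dB_r.$$
This martingale takes values in $[0,1]$. As $t\uparrow s$, it converges to $I_{\{Y_s\ge0\}}$ for almost every $(s,\omega)$. The stochastic Fubini theorem yields
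$$\int_0^1I_{\{Y_s\ge0\}}ds=\int_0^1u(s,-1)\,ds+\int_0^1\left(\int_0^{1-r}u_y(s,Y_r)\,ds\right)dB_r.$$
Taking expectations proves the last assertion. Since $\langle B\rangle_1=\ov-(\ov-\lv)\int_0^1I_{\{Y_s\ge0\}}ds$, we get (\ref{rep}) with
$$h(t,y)=(\ov-\lv)\int_0^{1-t}u_y(s,y)\,ds.$$
The properties of $h$ follow because $u_y$ is continuous and $0<u_y(s,y)\le C/\sqrt s$.
\end{proof}

\begin{theorem}\label{main}
Assume (\ref{ui}) and $\lv<\ov$, and consider the following statements.
\begin{itemize}
\item[(i)] Condition (E) holds.
\item[(ii)] $\displaystyle\lim_{n\to\infty}\sup_{P\in\pmix}E_P[\vp(S^n)]=\e^{\cp_\Theta}[\vp]$ for all $\vp\in C_{lin}(\Omega_0)$.
\item[(iii)] $\displaystyle\lim_{n\to\infty}\sup_{P\in\psym}E_P[\vp(S^n_1)]=\e_G[\vp(\xi)]$ for all $\vp\in C_{b.Lip}(\br)$, where $\xi\sim\mathcal N(0,\Theta)$.
\end{itemize}
Then (i) implies (ii), and (ii) implies (iii). Under (I), the three statements are equivalent. If $\lu=\ou$, all three are false, whether or not (I) holds.
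\end{theorem}

\begin{proof}
The first two implications follow from Theorem \ref{lower} and (\ref{upper}). By Remark \ref{certain}, it remains to prove that (iii) implies (i) when (I) holds or $\lu=\ou$.

Choose $P_n\in\psym$ with $E_{P_n}[\vp_*(S_1^n)]\to\e_G[\vp_*(\xi)]$. By Proposition A.1, along a subsequence $(S^n,U^n)$ converges in law to $(B,\langle B\rangle)$ under some $P^*\in\cp_\Theta$. This $P^*$ is a maximizer, so Proposition \ref{opt} applies. With $r_i$ from Proposition \ref{resid}, put
$$y_i=S^n_{(i-1)/n}-1,\qquad H_i=h\left(\frac{i-1}n,y_i\right),\qquad I_n=\frac1{\sqrt n}\sum_{i=1}^nH_i\xi_i,\qquad N_n=\frac1{\sqrt n}\sum_{i=1}^nr_i.$$
By Proposition A.1 and (\ref{rep}), $U^n_1+I_n-c$ tends to $0$ in law and its square is uniformly integrable. So its $L^2$ norm tends to $0$. On the other hand, $E_{P_n}[N_n]=0$ and $E_{P_n}[N_n^2]\le\ov$, while (\ref{r2}) gives $|E_{P_n}[N_nU_1^n]|\le C/\sqrt n$. Using (\ref{r1}), we conclude that
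\begin{equation}\label{zero}
\frac1n\sum_{i=1}^nE_{P_n}[H_ib_i]=E_{P_n}[N_nI_n]\to0.
\end{equation}

Suppose that (E) fails. Then there are $v\in\{\lv,\ov\}$ and $\gamma>0$ with $b(Q)+|V(Q)-v|\ge\gamma$ for all $Q\in\cp_0$. Since $b(Q)\le V(Q)$, we have $v>0$. Let $\chi(y)=y^-\wedge1$ if $v=\ov$, and $\chi(y)=y^+\wedge1$ if $v=\lv$. By (\ref{r1}),
$$b_i\ge\chi(y_i)\big(\gamma-|v_i-v|\big).$$
As $v$ is an endpoint of $\Theta$, we have $|v_i-v|=\pm(v_i-v)$ with a fixed sign. Hence
$$\frac1n\sum_{i=1}^nE_{P_n}\big[H_i\chi(y_i)|v_i-v|\big]\to\pm E_{P^*}\int_0^1h(t,Y_t)\chi(Y_t)\big(d\langle B\rangle_t-v\,dt\big).$$
The right-hand side is zero, because $\sigma(y)^2=v$ wherever $\chi(y)>0$. Therefore, along our subsequence,
$$\liminf_n\frac1n\sum_{i=1}^nE_{P_n}[H_ib_i]\ge\gamma\,E_{P^*}\int_0^1h(t,Y_t)\chi(Y_t)\,dt.$$
This is strictly positive: for $v=\ov$ because $Y_0=-1$, and for $v=\lv>0$ by the last assertion of Proposition \ref{opt}. This contradicts (\ref{zero}).
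\end{proof}

\subsection{Functional central limit theorem with a complete sufficient statistic}

We now identify the limit for a class of models in which (E) may fail. Suppose that a Borel function $\tau:\br\to\br$ has the following two properties.
\begin{itemize}
\item[(C1)] There is a probability kernel $k(t,dx)$ which is a conditional law of $X$ given $\tau=t$ under every $Q\in\cp_0$.
\item[(C2)] There is a sequence $Q_1,Q_2,\dots$ in $\cp_0$ such that, if $f$ is Borel and $E_{Q_l}[f(\tau)]=0$ for all $l$, then $f(\tau)=0$ $Q$-a.s. for every $Q\in\cp_0$.
\end{itemize}
Let $g(t)$ and $w(t)$ be the mean and the variance of $k(t,\cdot)$. The Rao--Blackwell decomposition of $V(Q)$ has the two terms
$$a_\tau(Q)=\operatorname{Var}_Q(g(\tau)),\qquad b_\tau(Q)=E_Q[w(\tau)].$$
Let $K_\tau$ be the closed convex hull of $\{(a_\tau(Q),b_\tau(Q)):Q\in\cp_0\}$.

\begin{theorem}\label{exact}
Assume (\ref{ui}), (C1) and (C2). Then, for each $\vp\in C_{lin}(\Omega_0)$,
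$$\lim_{n\to\infty}\sup_{P\in\pmix}E_P[\vp(S^n)]=\lim_{n\to\infty}\sup_{P\in\psym}E_P[\vp(S^n)]=\e^{\cq_{K_\tau}}[\vp].$$
\end{theorem}

\begin{proof}
For $Q\in\cp_0$ and $0<\lambda<1$, put $Q'=(1-\lambda)Q+\lambda\sum_l2^{-l}Q_l$. By (C1), every element of $T_{Q'}$ is a function of $\tau$. Each $Q_l$ has a bounded density with respect to $Q'$. By (C2), $T_{Q'}$ therefore consists of all square integrable functions of $\tau$, and $b(Q')=b_\tau(Q')$. Letting $\lambda\to0$, we find that $K_\tau\subset K$. The lower bound now follows from Theorem \ref{lower}.

For the upper bound, let $\vp$ be a cylinder function and $P_n\in\psym$. Put $\tau_i=\tau(X_i)$ and $\mathcal T_i=\sigma(\tau_1,\dots,\tau_i)$. By (C1), the conditional law of $X_i$ given $\cf_{-i}$ and $\tau_i$ is $k(\tau_i,\cdot)$. Thus, given $\mathcal T_n$, the $X_i$ are independent with laws $k(\tau_i,\cdot)$. In particular, $X_{<i}$ and $X_i$ are conditionally independent given $\mathcal T_{i-1}$, so $\kappa_i$ is $\mathcal T_{i-1}$-measurable.

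Write $S^n=M^n+N^n$ according to
$$\xi_i=\big(g(\tau_i)-m_i\big)+\big(X_i-g(\tau_i)\big),$$
and let $A^n$ interpolate $\frac1n\sum_{j\le i}b_\tau(\kappa_j)$. The processes $M^n$ and $A^n$ are $\mathcal T_n$-measurable. The variables $g(\tau_i)^2$ and $w(\tau_i)$ are bounded by $E[X_i^2|\tau_i]$, so they are uniformly integrable.

Given $\mathcal T_n$, the process $N^n$ has independent centered steps with variances $w(\tau_i)/n$. Its conditional Lindeberg sums tend to $0$ in $L^1$ by (\ref{ui}). By the law of large numbers (A.1), its conditional variance function differs from $A^n$ by a term tending to $0$ uniformly, in probability. Lindeberg's theorem, applied conditionally to the finitely many increments on which $\vp$ depends, gives
$$E_{P_n}[\vp(S^n)]-E[\vp(M^n+W'\circ A^n)]\to0,$$
where $W'$ is an independent Brownian motion.

By Proposition A.1, $(M^n,A^n)$ is tight. In any limit $(M,A)$, the process $M$ is a martingale for the joint filtration, and
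$$\big(\langle M\rangle_t-\langle M\rangle_s,\ A_t-A_s\big)\in(t-s)K_\tau,\qquad s<t.$$
On an extension of the space we can therefore write $M=\int\sqrt a\,dW$ and $A=\int b\,dt$, with $(a,b)$ progressive and $K_\tau$-valued. Given $(W,a,b)$, the process $W'\circ A$ has the law of $\int\sqrt b\,dW'$. Hence the law of $M+W'\circ A$ belongs to $\cq_{K_\tau}$, which proves the upper bound.
\end{proof}

\section{Applications and examples}

\subsection{Applications: Bandit problem without feedback}

Consider $d$ arms with reward laws $Q_1,\dots,Q_d$ of finite variance, and let $\cp_0$ be their convex hull. Then $\cp^n$ is the set of laws of the rewards under randomized strategies that may use past rewards. The set $\pmix$ corresponds to \emph{open-loop} strategies, in which the whole sequence of arms is drawn at random before play begins. As in \cite{GL}, each reward is centered given the past rewards only, and not given the arms. Statement (ii) of Theorem \ref{main} says that open-loop strategies lose nothing in the limit.

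Let $\mathcal E$ be the linear span of $Q_1,\dots,Q_d$ in the space of finite signed measures. We write $xQ$ for the signed measure $x\,Q(dx)$.

\begin{corollary}\label{bandit}
Assume $\lv<\ov$. Statements (i)--(iii) of Theorem \ref{main} hold if and only if $xQ\in\mathcal E$ for some minimizer $Q$ of $V$ on $\cp_0$ and for some maximizer $Q$. For $d=2$, they hold if and only if $Q_1$ and $Q_2$ are carried by a common set of two points.
\end{corollary}

\begin{proof}
Condition (I) holds with $\nu=\frac1d\sum_lQ_l$, so we only have to examine (E). If $f\in T_Q$, then $fQ\in\mathcal E$. Hence the distance in total variation norm from $xQ$ to $\mathcal E$ is at most $\sqrt{b(Q)}$. Both this distance and $V(Q)$ are continuous in the mixing weights. By compactness, (E) implies the stated condition.

Conversely, let $xQ\in\mathcal E$ and put $Q'=(1-\lambda)Q+\lambda\nu$ for $0<\lambda<1$. Every $Q_l$ has a bounded density with respect to $Q'$. So the density $f$ of $(1-\lambda)xQ$ with respect to $Q'$ belongs to $T_{Q'}$. Since $x-f=x\lambda\,d\nu/dQ'$ and $\lambda\,d\nu/dQ'\le1$, we get $b(Q')\le\lambda E_\nu[X^2]$. Letting $\lambda\to0$ for a minimizer and for a maximizer gives (E).

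Let $d=2$. As $\lv<\ov$, the space $\mathcal E$ has dimension two. If both arms are carried by two points, $\mathcal E$ contains every signed measure on these points, and the condition holds. Conversely, a minimizer and a maximizer are distinct probability measures, so they span $\mathcal E$. Under the condition, multiplication by $x$ is therefore a linear map of $\mathcal E$ into itself. By the Cayley--Hamilton theorem, there is a monic quadratic polynomial $\pi$ with $\pi(x)Q_1=\pi(x)Q_2=0$. Both laws are carried by the zeros of $\pi$.
\end{proof}

Thus two Bernoulli arms need no feedback, whereas two nondegenerate Gaussian arms do. At the other extreme, suppose that the two arms are mutually singular, with means $\mu_1,\mu_2$ and variances $\sigma_1^2,\sigma_2^2$. The reward then identifies the arm, and the arm is a statistic satisfying (C1) and (C2). Theorem \ref{exact} gives the open-loop limit, with
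$$K_\tau=\operatorname{conv}\left\{\big(p(1-p)(\mu_1-\mu_2)^2,\ p\sigma_1^2+(1-p)\sigma_2^2\big):\ 0\le p\le1\right\}.$$

\subsection{Examples}

The first example shows that the limit is discontinuous at zero mean-uncertainty.

\begin{example}
Let $\cp_0$ consist of all mixtures of the laws $N(\mu,\sigma^2)$ with $\mu\in[\lu,\ou]$ and $\sigma\in[\sigma_1,\sigma_2]$, where $0<\sigma_1<\sigma_2$. Then
$$\Theta=\left[\sigma_1^2,\ \sigma_2^2+\tfrac14(\ou-\lu)^2\right].$$
If $\lu<\ou$, take $\tau(x)=x$. By the uniqueness of the Laplace transform, (C2) holds for the laws $N(\mu,\sigma_1^2)$ with rational $\mu\in[\lu,\ou]$. So $K_\tau=\Theta\times\{0\}$, and the limit over $\pmix$ and $\psym$ is $G$-Brownian motion, however small $\ou-\lu$ is.

If $\lu=\ou$, take $\tau(x)=|x-\ou|$ and the laws $N(\ou,\sigma^2)$ with rational $\sigma\in[\sigma_1,\sigma_2]$. Now $K_\tau=\{0\}\times\Theta$. The limit for $\vp(S^n_1)$ is the semi-$G$-normal expectation $\max_{\sigma_1\le\sigma\le\sigma_2}E[\vp(\sigma Z)]$.
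\end{example}

The second example shows that (I) cannot be dropped from Theorem \ref{main}. An observation that carries unboundedly many bits can disclose future means selectively. The construction uses additive secret sharing, in the spirit of the conditional disclosure of secrets of Gertner et al. \cite{GIKM}.

\begin{example}
Let $\cp_0$ be the set of laws of $X=4\epsilon+Y$, where
$$\epsilon\in\{-1,1\},\qquad|Y|\le3,\qquad E[Y|\epsilon]=0,\qquad E[Y^2|\epsilon]=1.$$
This set is convex and weakly compact, and $\Theta=[1,17]$. Then (E) fails, but (\ref{fclt}) holds.
\end{example}

Indeed, $Y=X-4\operatorname{sign}X$ has mean zero under every law in $\cp_0$, so it is orthogonal to $T_Q$. Since $E_Q[XY]=E_Q[Y^2]=1$, we have $b(Q)\ge1$ for all $Q$, and (E) fails.

To prove (\ref{fclt}), fix $n$. Let $\epsilon_i$ be independent fair signs. Independently, let $Y_i$ be i.i.d. with values $-2,0,2$ and probabilities $\frac18,\frac34,\frac18$. For each $j$, let $d_j=d_j(\epsilon_{<j},Y_{<j})\in\{0,1\}$ be an arbitrary function. If the constant $d_1$ equals $1$, replace $\epsilon_1$ by $1$.

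For each $2\le j\le n$ and $y\in\{-2,0,2\}^{j-1}$, draw a family of signs $(z_i^{j,y})_{i<j}$. If $d_j(\epsilon_{<j},y)=0$, the family is uniform. If $d_j(\epsilon_{<j},y)=1$, it is uniform subject to $\prod_{i<j}z_i^{j,y}=\epsilon_j$. The families are independent given $(\epsilon_i)$, and all these draws are independent of $(Y_i)$. Put
$$w_i(c)=\big(z_i^{j,y}:\ j>i,\ y_i=c\big),\qquad O_i=\big(\epsilon_i,Y_i,w_i(Y_i)\big).$$
The observations $O_{<j}$ reveal the whole family indexed by $(j',y)$ exactly when $j'\le j$ and $y=Y_{<j'}$. A proper part of a family is uniform whatever the signs $\epsilon_i$ are. The complete families with $j'<j$ depend only on signs already observed. Hence $E[\epsilon_j|O_{<j}]=d_j\epsilon_j$, and
\begin{equation}\label{secret}
4\epsilon_j+Y_j-E[4\epsilon_j+Y_j|O_{<j}]=4(1-d_j)\epsilon_j+Y_j.
\end{equation}

We next encode $O_i$ in a real number. Let $\iota$ map the finitely many possible values of the $w_i(c)$ injectively into $[0,1]$. Given all the signs $\epsilon_i$ and $z_i^{j,y}$, let the $X_i$ be independent with the three values
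$$4\epsilon_i+c+\delta\,\iota(w_i(c)),\qquad c\in\{-2,0,2\}.$$
Choose the three probabilities so that the mean is $4\epsilon_i$ and the variance is $1$. They solve a Vandermonde system and tend to $\frac18,\frac34,\frac18$ as $\delta\to0$. For small $\delta>0$, the law of $(X_i)$ lies in $\pmix$, and $X_i$ carries the same information as $(\epsilon_i,c,w_i(c))$. These triples take finitely many values, and their joint law converges to that of $(O_i)$ as $\delta\to0$. So the innovations $(\xi_j)_{j\le n}$ converge in law to (\ref{secret}).

In (\ref{secret}), each step can be given either of two centered laws, with variances $1$ and $17$, by an arbitrary rule based on the past steps. By backward induction, such rules attain the supremum in the sequential model generated by the convex hull of these two laws. By Theorem 3.1 of \cite{GL}, that supremum converges to $\e^{\cp_\Theta}[\vp]$. Together with (\ref{upper}), this proves (\ref{fclt}).

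\section*{Appendix: Limit theorems for martingale arrays}

The facts in this section are classical. First, if $(\zeta_i)_{i\le n}$ is a uniformly integrable adapted array, then
\begin{equation}\tag{A.1}
\frac1nE\left[\max_{k\le n}\Big|\sum_{i\le k}\big(\zeta_i-E[\zeta_i|\cf_{i-1}]\big)\Big|\right]\to0.
\end{equation}
To see this, truncate at a level $\lambda$. By Doob's inequality, the bounded part contributes $O(\lambda/\sqrt n)$. The remainder contributes at most $2\sup_{n,i}E[|\zeta_i|I_{\{|\zeta_i|>\lambda\}}]$.

\begin{propA}
For each $n$, let $(\zeta_i)_{i\le n}$ be martingale differences with conditional variances $v_i\le C$, and let $c_i$ be predictable with $|c_i|\le C$. Assume that the array $(\zeta_i^2)$ is uniformly integrable. Let $M^n,U^n,A^n$ interpolate the partial sums of $\zeta_i/\sqrt n$, $v_i/n$ and $c_i/n$. Then $E[\|M^n\|_\infty^2]\le4C$, and $(M^n,U^n,A^n)$ is tight.

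If a subsequence converges in law to $(M,U,A)$, then $M$ is a martingale for the filtration of this triple, and $\langle M\rangle=U$. Moreover, for each bounded continuous $h$, jointly with the triple,
$$I_n:=\frac1{\sqrt n}\sum_{i\le n}h\left(\frac{i-1}n,M^n_{(i-1)/n}\right)\zeta_i\ \Rightarrow\ I:=\int_0^1h(t,M_t)\,dM_t,$$
and $I_n^2$ is uniformly integrable along the subsequence.
\end{propA}

\begin{proof}
The moment bound is Doob's inequality. By uniform integrability, $\max_i|\zeta_i|/\sqrt n\to0$ in probability. We may therefore replace the interpolations by step functions, and all limits are continuous. The predictable brackets are $C$-tight, which implies the tightness of the martingales \cite[Theorem VI.4.13]{JS}. The martingale property passes to the limit by the $L^2$ bound.

We use the following case of Kurtz and Protter \cite[Theorem 2.2]{KP}. If the martingales $M^n$ are bounded in $L^2$, the vector processes $H^n$ are adapted and c\`adl\`ag, and $(H^n,M^n)\Rightarrow(H,M)$, then
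$$\left(H^n,M^n,\int H^n_-\,dM^n\right)\Rightarrow\left(H,M,\int H_-\,dM\right).$$
Take for $H^n$ the step version of $(h(\cdot,M^n),M^n,U^n,A^n)$. This gives the joint convergence of $I_n$ and of $[M^n]=(M^n)^2-2\int M^n_-dM^n$. By (A.1), $[M^n]-U^n\to0$ uniformly in probability, so $\langle M\rangle=U$. Finally,
$$E[I_n^2]=\frac1n\sum_{i\le n}E\left[h\left(\frac{i-1}n,M^n_{(i-1)/n}\right)^2v_i\right]\to E\int_0^1h(t,M_t)^2dU_t=E[I^2].$$
Together with the convergence in law, this gives the uniform integrability.
\end{proof}

\end{document}
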